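# Lean and Step-Duration Conditions for Exponentially Stable Underactuated Humanoid Walking on Rigid Surfaces with Unknown Sway and Heave

Claude

*Autonomous unpublished manuscript*

**Abstract.** A humanoid on a ship or train must balance on ground whose motion is neither periodic nor known in advance. This paper studies the hybrid, full-order dynamics of an underactuated humanoid on a translating surface whose unknown acceleration is bounded and stays away from free fall. The robot model is known, the feet do not slip, and torques are unlimited. The first contribution is a lean condition. If the robot can lean through an explicit set of positions without singularity, then a hierarchical controller with sufficiently short steps yields a locally exponentially stable full-order gait under every such surface motion. No smallness of limb inertia is needed. The lean set cannot be reduced for walking at constant height with equal step durations. The second contribution is a closed-form critical step duration. Below it, foot placement stabilizes the pendulum model, and also full-order robots with sufficiently small limb momentum and sufficient workspace. At or above it, no causal controller that keeps constant height and small centroidal momentum withstands all sway and heave within the given bounds. The results are analytical and have not been tested on hardware.

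## I. Introduction

Walking on a dynamic rigid surface (DRS), that is, a rigid surface accelerating in an inertial frame, exposes a robot to a disturbance that never ends. Horizontal acceleration (sway) forces the unactuated dynamics, while vertical acceleration (heave) changes their rate of divergence. A robot without ankle torque counters both mainly by foot placement.

Footstep planners are usually designed on pendulum models. The physical robot differs from a pendulum through the momentum of its limbs, and higher tracking gains do not remove this difference. This paper keeps the limb momentum in the analysis and determines conditions under which the full-order robot converges to a steady gait.

### A. Related work

*1) Stability criteria and control for underactuated walking:* Hybrid zero dynamics certifies periodic full-order gaits on static ground [2]. The hybrid linear inverted pendulum [3] and the angular-momentum-based linear inverted pendulum (ALIP) [4] allow footsteps to be planned online. On static ground, the interval of stabilizing foot-placement gains for the pendulum is known [3], [5].

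Esteban et al. [6] transfer the stability of a reduced model to input-to-state stability of a full-order orbit on static ground. They assume a common fixed point, high gains, and a small model discrepancy. General input-to-state results for periodic gaits [7] likewise concern small disturbances.

*2) Stability conditions and control for accelerating ground:* Full-order guarantees are available for quadrupedal walking under known surface motion [8]. For unknown heave, Iqbal et al. [9] give sufficient stability conditions for a pendulum model. Stewart et al. [10] and Chang et al. [11] treat unknown sway and heave together by adaptive control. Their controllers use ankle torque, and their theorems concern linear reduced models with sinusoidal disturbance structure. A recent survey is [12].

*3) Full-order analysis of underactuated walking during sway:* The closest work is that of Gao, Paredes, Gong, He, Hereid, and Gu [1], who introduce the ALIP-DRS model and a three-layer controller. They assume a known, horizontal, periodic surface motion whose period is a rational multiple of the step duration. Their main theorem (Theorem 2 of the September 2024 version) asserts local Lyapunov stability of the full-order error from the pendulum solution, provided the convergence rates are high enough. As Remark 2 explains, their argument gives an ultimate bound on that error.

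### B. Contribution

This paper retains the contact model and the three-layer architecture of [1], and modifies each layer. Under the modeling assumptions (A1)–(A3) below, its contributions are:

- **(a) Full-order exponential stability (Theorem 2).** The surface motion may be aperiodic, three-dimensional, and unmeasured. The limbs may be heavy, and the proportional-derivative (PD) gains need not be high. The theorem requires a lean condition and sufficiently short steps. The lean condition is also necessary at constant height with equal step durations, even if the surface motion is known.
- **(b) An exact step-duration threshold $T^*$ (Theorem 1).** For the ALIP-DRS with independently bounded sway and heave, robust stabilization is possible exactly when the step duration is below $T^*$. The impossibility statement also covers full-order walking at constant height with small centroidal momentum.
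- **(c) Full-order stability for longer steps (Theorem 3).** This applies when the workspace suffices and the momentum coefficients are nearly constant over the gait. It reaches $T^*$ as the limb momentum tends to zero.

To the best of our knowledge, (a) and (b) have no counterpart in earlier work. Standard tools are credited where they are used.

Section II derives the model, and Section III analyzes the pendulum. Section IV specifies the controller, and Section V proves the full-order results. Sections VI and VII discuss limitations and conclude.

## II. ALIP-DRS Model with Heave and Limb Momentum

This section derives the unactuated dynamics without discarding the angular momentum about the center of mass (CoM). Positions and velocities are taken relative to the surface. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit disc.

### A. Surface Motion and Robot Model

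The DRS is a horizontal plane that translates with acceleration $a(t)=(\alpha(t),a_z(t))\in\mathbb R^2\times\mathbb R$. Let $m$ be the robot's mass and $H$ the desired CoM height, and set $\lambda:=(g+a_z)/H$.

Fix a nonempty compact convex set $\mathcal A\subset\mathbb R^2\times[l_1^2,l_2^2]$, where $0<l_1\le l_2$. A surface motion is *admissible* if $(\alpha,\lambda):\mathbb R\to\mathcal A$ is measurable. The controller knows only $\mathcal A$. The main example is
$$\mathcal A_\square:=\bar\alpha\mathbb B\times[l_1^2,l_2^2].$$

Step $k\in\mathbb Z$ occupies $[T_k,T_{k+1}]$, where $T_k=kT$. Its support foot is $j=k\bmod 2$. We assume the following.

- **(A1)** The robot is a known rigid multibody system whose state is measured. On an open region, its configuration has smooth coordinates $(p_C,p_0,p_1,\theta)$. Here $p_C$ is the CoM, with height $z_C$, and $p_0,p_1$ are the contact points of the feet. The translation-invariant vector $\theta$ contains the trunk and foot orientations and the upper-body joints. Its nominal value is $0$.
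- **(A2)** The support foot rests on the surface in its nominal orientation without slipping. The ground wrench has no horizontal moment about $p_j$. The supported robot has $n$ degrees of freedom and $n-2$ independent, unlimited torque inputs.
- **(A3)** When the swing contact point reaches the surface, a plastic impact occurs and the feet exchange roles. The impulse acts only on the landing foot and has no horizontal moment about its contact point.

The zero-moment condition is the model of underactuation used in [1]. It is exact for planar point feet, and for flat feet whose toe torques hold the center of pressure at $p_j$.

Let $W$ be the nominal step width, $d=(0,W/2)$, and $d_k=(-1)^kd$. Define
$$\xi:=[p_C-p_j]_{xy}+d_k,\qquad r:=[p_{1-j}-p_j]_{xy}+2d_k,\qquad \zeta:=[p_{1-j}]_z.\tag{1}$$
When $r=0$ and $\zeta=0$, the feet stand side by side and $\xi$ is the horizontal CoM offset from their midpoint. We call $\xi$ the *lean*.

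Let $\vartheta$ collect $z_C-H$ and the entries of $\theta$ that do not belong to the support foot. The control variables are $h_c=(r,\zeta,\vartheta)\in\mathbb R^{n-2}$. With $q=(\xi,h_c)$, the full-order dynamics for each support foot take the form
$$\ddot q=F(q,\dot q)+E(q)a(t)+B(q)\tau,\qquad \operatorname{rank}B=n-2,\tag{2}$$
with smooth coefficients. Everything below also holds for planar robots, with scalar $\xi,r,\alpha$ and $d=0$.

### B. Continuous-Phase Dynamics

*1) Contact angular momentum:* Let $L$ be the angular momentum about $p_j$ of the motion relative to the surface, and set $v:=(L_y,-L_x)/(mH)$. By (A2), the horizontal components of $\dot L$ equal those of $-m(p_C-p_j)\times(\alpha,\,g+a_z)$. Therefore
$$\dot v=\lambda(t)(\xi-d_k)-\frac{z_C}{H}\,\alpha(t).\tag{3}$$
Moreover, $L=L_{CoM}+m(p_C-p_j)\times\dot p_C$. If $z_C\equiv H$, this gives
$$v=\dot\xi+b,\qquad b:=\frac{(L_{y,CoM},-L_{x,CoM})}{mH}.\tag{4}$$

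*2) Regular configurations:* Momentum is linear in velocity, so $v=N_\xi(q)\dot\xi+N_h(q)\dot h_c$. We call $q$ *regular* if $N_\xi(q)$ is invertible. At regular configurations, $X:=(\xi,v,h_c,\dot h_c)$ is a set of coordinates for the full state.

Split $B$ into row blocks $B_\xi$ and $B_h$. Since (3) does not contain $\tau$, we have $N_\xi B_\xi+N_hB_h=0$. At a regular configuration, $B_h\tau=0$ thus implies $B\tau=0$, and hence $\tau=0$. So the decoupling matrix $B_h$ is invertible there.

*3) Exact unactuated dynamics:* Let $\mathcal W_j$ be the open set of $(\xi,r,\zeta)$ for which the configuration with $\vartheta=0$ and support foot $j$ is regular. When $\vartheta\equiv0$,
$$\dot\xi=P_kv-Q_k\dot r-R_k\dot\zeta,\qquad \dot v=\lambda(t)(\xi-d_k)-\alpha(t).\tag{5}$$
Here $P_k=N_\xi^{-1}$, $Q_k=P_kN_r$, and $R_k=P_kN_\zeta$, where $N_r,N_\zeta$ are column blocks of $N_h$. These coefficients are smooth on $\mathcal W_j$ and depend on $k$ only through $j$.

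Setting $(P_k,Q_k,R_k)=(I,0,0)$ gives the ALIP-DRS of [1], written in the surface frame and including heave as in [10].

### C. Discrete Foot-Switching Model

Let $u_k:=r(T_{k+1}^-)$ be the footstep input. Suppose that $z_C\equiv H$ or, more generally, that the vertical CoM velocity is zero just before landing. Then changing the reference point from $p_j$ to $p_{1-j}$ changes only the vertical component of $L$. By (A3) and (1),
$$\xi^+=\xi^--u_k,\qquad v^+=v^-,\qquad r^+=-u_k.\tag{6}$$
We write $\xi_k,v_k,r_k$ for the values at $T_k^+$.

The next identity will replace any smallness assumption on the limbs.

**Proposition 1 (Two-foot momentum identity).** At every point $(\xi,0,0)\in\mathcal W_0\cap\mathcal W_1$,
$$P_0=P_1=:P(\xi),\qquad I+Q_0+Q_1=P(\xi).\tag{7}$$

*Proof:* For both support feet, this point describes the same physical configuration up to translation. Give it horizontal velocities $\dot p_C,\dot p_0,\dot p_1$, with $\dot\theta=0$. Then $v$ is the same about either contact point, and
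$$v=A_C\dot p_C+A_0\dot p_0+A_1\dot p_1$$
for some $2\times2$ matrices.

A rigid translation has $L_{CoM}=0$, so $A_C+A_0+A_1=I$. Setting $\dot p_j=0$ gives $N_\xi=A_C$ and $N_r=A_{1-j}$. Multiplication by $A_C^{-1}$ yields (7). $\square$

We abbreviate $Q_j(\xi,0,0)$ to $Q_j(\xi)$.

## III. ALIP-DRS Footstep Control and Stability Analysis

This section determines how slowly the pendulum may step when the heave is unknown.

### A. Discrete-Time Foot Placement Control

Consider a scalar gain $K$, a bounded feedforward sequence $w_k$, and the law
$$u_k=\xi(T_{k+1}^-)+Kv(T_{k+1}^-)-w_k.\tag{8}$$
The law of [1] has this form, with $K=\coth(lT)/l$ and $l=\sqrt{g/H}$. Define
$$K_-(T):=\frac1{l_1}\tanh\frac{l_1l_2T}{l_1+l_2},\qquad K_+(T):=\frac1{l_2}\coth\frac{l_2T}{2}.\tag{9}$$
If $l_1<l_2$, let $T^*$ be the unique positive solution of
$$\tanh\frac{l_1l_2T^*}{l_1+l_2}\;\tanh\frac{l_2T^*}{2}=\frac{l_1}{l_2}.\tag{10}$$
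If $l_1=l_2$, set $T^*=\infty$. The left side of (10) increases from $0$ to $1$, so $K_-(T)<K_+(T)$ exactly when $T<T^*$.

### B. Homogeneous System under Unknown Heave

Let $\Phi(t,s)$ be the transition matrix of the scalar pendulum $\dot x=v$, $\dot v=\lambda(t)x$. Entries written without arguments refer to $\Phi(T,0)$.

**Proposition 2 (Worst-case heave).** Over all measurable $\lambda:[0,T]\to[l_1^2,l_2^2]$,
$$\max_\lambda\,(\Phi_{22}-K_-\Phi_{21})=1,\qquad \min_\lambda\,(\Phi_{22}-K_+\Phi_{21})=-1.\tag{11}$$
If $K_-<K<K_+$, then
$$|\Phi_{22}-K\Phi_{21}|\le\rho_K:=1-l_1\sinh(l_1T)\min\{K-K_-,\,K_+-K\}<1.\tag{12}$$
In addition, $\Phi_{22}(T,s)\ge1$ and $0\le\Phi_{21}(T,s)\le l_2\Phi_{22}(T,s)$ for $0\le s\le T$.

*Proof:* By the Peano–Baker series, the entries of $\Phi(t,s)$ for $t\ge s$ are nonnegative and nondecreasing in $\lambda$. Hence $\Phi_{22}(T,s)\ge1$ and $\Phi_{21}\ge l_1\sinh(l_1T)$.

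Let $(\hat x,\hat v)$ solve the pendulum with another coefficient $\hat\lambda$, and let it agree with $(x,v)$ at time $s$. Variation of constants gives
$$\hat v(T)-v(T)=\int_s^T\Phi_{22}(T,t)\,\big(\hat\lambda(t)-\lambda(t)\big)\,\hat x(t)\,dt.\tag{13}$$

*The maximum.* Put $t_0=l_2T/(l_1+l_2)$. Take $\hat\lambda=l_i^2$, with $i=1$ before $t_0$ and $i=2$ afterwards. The solution starting at $(-K_-,1)$ is
$$\hat x(t)=\frac{\sinh\big(l_i(t-t_0)\big)}{l_i\cosh(l_1t_0)}.$$
Since $l_2(T-t_0)=l_1t_0$, it has $\hat v(T)=1$. Also $(\hat\lambda-\lambda)\hat x\ge0$ for every allowed $\lambda$. Thus (13) gives $v(T)\le1$, with equality for $\lambda=\hat\lambda$.

*The minimum.* Take $\hat\lambda=l_2^2$. The solution starting at $(-K_+,1)$ is
$$\hat x(t)=-\frac{\cosh\big(l_2(t-T/2)\big)}{l_2\sinh(l_2T/2)}<0,$$
and $\hat v(T)=-1$. Now $(\hat\lambda-\lambda)\hat x\le0$, so $v(T)\ge-1$. This proves (11), and the lower bound on $\Phi_{21}$ gives (12).

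Finally, apply (13) with $\hat\lambda=l_2^2$ and $\hat x(t)=-e^{-l_2(t-s)}$. It gives $l_2\Phi_{22}(T,s)-\Phi_{21}(T,s)\ge\hat v(T)>0$. $\square$

When $l_1=l_2=l$, the interval $(K_-,K_+)$ is the static-ground interval [3], [5]. Its midpoint is the gain of [1], for which $\rho_K=0$.

### C. Closed-Loop Stability Analysis for ALIP-DRS

Call a controller *causal* if the state it produces at $T_k^+$ depends only on the initial state and the surface acceleration before $T_k$.

**Theorem 1 (Exact step-duration threshold).**

**(a)** Let $T<T^*$ and $K_-<K<K_+$. For every admissible motion, the ALIP-DRS under (8) has exactly one solution bounded on $\mathbb R$. This solution is globally exponentially stable, with constants independent of the motion.

**(b)** Let $\mathcal A=\mathcal A_\square$, $T\ge T^*$, and $0\le\bar b<\bar\alpha/l_2$. For every causal controller and initial state, some admissible motion prevents indefinite walking with step duration $T$, $z_C\equiv H$, $|b|\le\bar b$, and bounded $v$. This holds for the full-order robot and, with $b=0$, for the ALIP-DRS.

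*Proof:* (a) After a landing, $\xi_k=-Kv_k+w_{k-1}$. With $\Phi$ evaluated on step $k$,
$$v_{k+1}=(\Phi_{22}-K\Phi_{21})v_k+\beta_k,$$
where $\beta_k$ is independent of the state and uniformly bounded. By (12), backward iteration converges to the unique bounded solution, and differences of solutions shrink by the factor $\rho_K$ per step. The transition matrices within a step are uniformly bounded, which proves (a).

(b) Let $x$ be the forward component of $\xi$. In this proof, $v,b,\alpha$ also denote forward components. Shift time so that step $k$ is $[0,T]$. Equations (3), (4), and (6) give
$$v_{k+1}=\Phi_{21}x_k+\Phi_{22}v_k-\int_0^T\big[\Phi_{22}(T,s)\alpha(s)+\Phi_{21}(T,s)b(s)\big]ds.$$
By causality, we may choose the motion on this step after seeing $(x_k,v_k)$. By sign symmetry, assume $v_k\ge0$.

If $x_k\ge-K_-v_k$, choose the maximizer in (11) and $\alpha=-\bar\alpha$. Proposition 2 gives
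$$v_{k+1}\ge v_k+(\bar\alpha-l_2\bar b)T.$$
Otherwise $x_k<-K_-v_k\le-K_+v_k$. Choose $\lambda=l_2^2$ and $\alpha=\bar\alpha$, which gives
$$v_{k+1}\le-v_k-(\bar\alpha-l_2\bar b)T.$$
Thus $|v_k|$ grows at least linearly for as long as the other requirements hold. $\square$

## IV. Hierarchical Control Framework

This section specifies the three layers. The higher layer chooses $u_k$ at the decision time $t_k^d:=T_{k+1}-\delta$, where $0<\delta\le T$.

### A. Higher-Layer Footstep Planner

*1) Short-step planner:* Let $\mathcal X\subset\mathbb R^2$ be an open convex set such that $(\xi,0,0)\in\mathcal W_0\cap\mathcal W_1$ for all $\xi\in\mathcal X$. It represents the leans that are available without singularity when the feet are side by side.

Choose a desired normalized momentum $v^d$ and gains $K,\gamma>0$. Take $\delta=T$ and
$$u_k=Tf(\xi_k,v_k),\qquad f(\xi,v):=v+\gamma P(\xi)^{-1}\big[\xi+K(v-v^d)\big].\tag{14}$$
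The feet then imitate a pivot moving with velocity $f$. The idea of using footsteps to imitate a continuously moving support point appears in [13].

*2) Long-step planner:* Choose constant matrices $\bar Q_0,\bar Q_1$ with $I+\bar Q_j$ invertible, a diagonal gain $K$, and a bounded sequence $w_k$. Set
$$u_k=(I+\bar Q_k)^{-1}\big[\xi(t_k^d)+\bar Q_kr_k+Kv(t_k^d)-w_k\big].\tag{15}$$
This is (8) with a correction for the CoM displacement caused by the swing leg.

### B. Middle-Layer Walking Pattern Planner

Let $s=(t-T_k)/T$ and $\chi(s)=16s^2(1-s)^2$. Let $\sigma(s)=3s^2-2s^3$ on $[0,1]$, and $\sigma(s)=0$ for $s<0$. Fix $\bar\zeta>0$, so that the nominal foot clearance is $\bar\zeta T$.

A *starting state* is a regular state at $T_k^+$ with $\zeta_k\ge0$ and $\dot\zeta_k\ge0$. From it, we define the desired trajectory of $h_c$ by
$$\phi(t)=\begin{bmatrix}r_k+\sigma\big((t-t_k^d)/\delta\big)(u_k-r_k)\\ \bar\zeta T\chi(s)+(1-\sigma(s))\zeta_k\\ (1-\sigma(s))\vartheta_k\end{bmatrix}+Ts(1-s)^2\,\dot h_c(T_k^+).\tag{16}$$
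The value of $u_k$ is not needed before $t_k^d$. Matching the reference to the state at the start of each step is a technique of Morris and Grizzle [14].

### C. Lower-Layer Feedback Control

Let $h=h_c-\phi$, and let $F_h,E_h$ be the rows of (2) that correspond to $h_c$. Let $\bar a$ bound $|a|$ over all admissible motions. For any symmetric positive definite $K_p,K_d$, apply
$$\tau=B_h^{-1}\Big[\ddot\phi-F_h-K_ph-K_d\dot h-\bar a\|E_h\|\frac{\dot h}{|\dot h|}\Big].\tag{17}$$
The last term is a standard unit-vector control [15]. Solutions are understood in the Filippov sense, with $\dot h/|\dot h|$ ranging over the unit ball at $\dot h=0$.

If the current acceleration is measured, the last term can be replaced by $-E_ha$. This is the input-output linearizing law used in [1], and all results below remain valid for it.

**Proposition 3 (Exact execution of a step).** From any starting state, $h\equiv0$ for as long as the configuration remains regular. If it remains regular throughout the step, the swing foot lands at $T_{k+1}$ without impulse. The next starting state then lies in
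$$\mathcal Z:=\{\zeta=0,\ \vartheta=0,\ \dot h_c=0\}.$$

*Proof:* By (16), $h=\dot h=0$ at $T_k^+$. For $V=\tfrac12(|\dot h|^2+h^\top K_ph)$, almost everywhere,
$$\dot V=-\dot h^\top K_d\dot h+\dot h^\top E_ha-\bar a\|E_h\||\dot h|\le0.$$
Hence $h\equiv0$. Conversely, substituting $h_c=\phi$ leaves a locally Lipschitz differential equation for $(\xi,v)$. Its unique solution is a Filippov solution of the closed loop because $|E_ha|\le\bar a\|E_h\|$.

By (16), $\zeta>0$ for $0<s<1$. At $s=1$ we have $h_c=(u_k,0,0)$ and $\dot h_c=0$. The landing foot is already at rest on the surface, so the plastic impact does not change the velocity. Relabeling the feet gives a state in $\mathcal Z$. $\square$

## V. Stability Analysis for Full-Order Model

This section constructs the gait to which the full-order robot converges and proves its stability. Throughout, *fixed* means independent of the admissible surface motion and of the step index.

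### A. Closed-Loop Step-to-Step Dynamics

A *steady gait* is a closed-loop solution $X^*$ defined on $\mathbb R$ that stays in a compact set of regular states.

The framework is *uniformly stabilizing with rate $\kappa>0$* if every admissible motion has a steady gait with the following property. Every solution whose starting state lies within $r_0$ of $X^*(T_k^+)$ exists for all later times and satisfies
$$|X(t)-X^*(t)|\le Ce^{-\kappa(t-T_k)}\,|X(T_k^+)-X^*(T_k^+)|.\tag{18}$$
The compact set and the constants $C,r_0>0$ are required to be fixed.

The set $\mathcal Z$ has coordinates $z=(\xi,v,r)$. For $\nu\in\{1,2\}$, let $G_i$ map $z(T_{i\nu}^+)$ to $z(T_{(i+1)\nu}^+)$. The next result adapts the standard construction of steady states for convergent systems [16].

**Proposition 4 (From contraction to full-order stability).** Fix a smooth chart of $\mathcal Z$ and a norm in that chart. Suppose that, for every admissible motion, there are nonempty compact convex sets $\mathcal K_i$, all inside a fixed compact subset of the chart, such that:

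- **(C1)** solutions starting in $\mathcal K_i$ stay in a fixed compact set of regular states for $\nu$ steps;
- **(C2)** $\|DG_i\|\le\rho$ on $\mathcal K_i$, for a fixed $\rho\in(0,1)$;
- **(C3)** a neighborhood of $G_i(\mathcal K_i)$ of fixed radius lies in $\mathcal K_{i+1}$.

Then the framework is uniformly stabilizing with rate $\ln(1/\rho)/(\nu T)$. The steady gait is the only solution on $\mathbb R$ that passes through every $\mathcal K_i$, and it attracts every solution that starts in some $\mathcal K_i$.

*Proof:* By (C2) and convexity, $G_i$ is $\rho$-Lipschitz on $\mathcal K_i$. As $i'\to-\infty$, the compact sets $G_{i-1}\circ\cdots\circ G_{i'}(\mathcal K_{i'})$ are nested and their diameters tend to zero. Their intersection is a point $z_i^*$, and $G_i(z_i^*)=z_{i+1}^*$. Together with (C1), this gives the steady gait and its uniqueness. Distances to it within the sets $\mathcal K_i$ shrink by the factor $\rho$ every $\nu$ steps.

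Now take a starting state near $X^*(T_k^+)$, not necessarily in $\mathcal Z$. By Proposition 3, $h_c=\phi$. Hence $(\xi,v)$ solves (3) together with
$$\dot\xi=N_\xi^{-1}(v-N_h\dot\phi).$$
Near the steady gait, these equations have fixed Lipschitz constants with respect to the state and the parameters of $\phi$. Those parameters are smooth functions of the starting state and the state at $t_k^d$. By Gronwall's inequality, a sufficiently small error grows by at most a fixed factor over $\nu$ steps, and the solution stays regular.

After at least one and at most $\nu$ steps, the solution is in $\mathcal Z$ at some time $T_{i\nu}^+$. If $r_0$ is small, (C3) places it in $\mathcal K_i$. Contraction from then on, with the same Gronwall bound between samples, proves (18). $\square$

### B. Two-Step Dynamics under Short Steps

Define the *required lean set*
$$\mathcal C:=\Big\{\frac{\alpha_0+\alpha_1+(\lambda_0-\lambda_1)d}{\lambda_0+\lambda_1}:\ (\alpha_0,\lambda_0),(\alpha_1,\lambda_1)\in\mathcal A\Big\}.\tag{19}$$
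It is compact and convex, being the image of $\mathcal A\times\mathcal A$ under a linear-fractional map with positive denominator.

**Remark 1 (Interpretation of the lean set).** For $\mathcal A_\square$ without heave, $\mathcal C$ is the disc of radius $H\bar\alpha/g$. Its points align the robot with the apparent gravity. With heave,
$$\mathcal C\subset\frac{\bar\alpha}{l_1^2}\,\mathbb B+\frac{l_2^2-l_1^2}{l_2^2+l_1^2}\,[-d,d].$$
The segment accounts for heave that repeatedly loads one foot more than the other.

Suppose $\mathcal C+4\epsilon\mathbb B\subset\mathcal X$ for some $\epsilon>0$. Where $\xi\in\mathcal X$, introduce the following coordinates on $\mathcal Z$:
$$y:=K(v^d-v),\qquad e:=\xi-y,\qquad \eta:=-r/T-f(\xi,v).$$
Use the norm $\|(y,e,\eta)\|:=\max\{|y|/2,|e|,|\eta|\}$. Let $\mathcal K$ be the closed $\epsilon$-neighborhood of $\mathcal C\times\{0\}\times\{0\}$ in this norm:
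$$\mathcal K=\{y\in\mathcal C+2\epsilon\mathbb B,\ |e|\le\epsilon,\ |\eta|\le\epsilon\}.$$

In this subsection and the next, $O(T^p)$ denotes a function whose $C^1$ norm on $\mathcal K$ is at most a constant times $T^p$. The constant may depend on the robot, $\mathcal A$, $\epsilon$, $K$, $\gamma$, $v^d$, and $\bar\zeta$. It does not depend on $T$ or on the surface motion.

**Proposition 5 (Two-step expansion).** Use the planner (14) with sufficiently small $T$. Every solution that starts in $\mathcal K$ at an even step stays in a fixed compact set of regular states for two steps. Its new coordinates are
$$\begin{aligned}
y'&=y-KT\Lambda\,(y+e-c)+O(T^2),\\
e'&=(1-2\gamma T)e+KT\Lambda\,(y+e-c)-TQ_0(\xi)\eta+O(T^2),\\
\eta'&=O(T),
\end{aligned}\tag{20}$$
where $\xi=y+e$. The quantities $\Lambda\in[2l_1^2,2l_2^2]$ and $c\in\mathcal C$ depend only on the surface motion during these steps.

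*Proof:* Write $\mu_k=-r_k/T$ and $f_k=f(\xi_k,v_k)$. By (6), $\mu_{k+1}=f_k$. On $\mathcal K$, the initial values $(\xi_k,v_k,\mu_k)$ are smooth functions of $(y,e,\eta)$ that do not depend on $T$.

During a step, (16) gives
$$r=T\big[\sigma(s)(\mu_k+f_k)-\mu_k\big],\qquad \zeta=T\bar\zeta\chi(s).$$
In the phase variable, (5) becomes
$$\frac{d\xi}{ds}=T\big[P_kv-\sigma'(s)Q_k(\mu_k+f_k)-\bar\zeta\chi'(s)R_k\big],\qquad \frac{dv}{ds}=T\big[\lambda(\xi-d_k)-\alpha\big].$$
The coefficients are bounded in $C^2$ on a compact neighborhood of $(\mathcal C+4\epsilon\mathbb B)\times\{(0,0)\}$ inside $\mathcal W_0\cap\mathcal W_1$. Gronwall's inequality, applied to this system and its variational equation, gives
$$(\xi,v,r,\zeta)(s)=(\xi_k,v_k,0,0)+O(T).$$
In particular, the solution stays in that neighborhood when $T$ is small.

Freezing $(\xi,v,r,\zeta)$ at $(\xi_k,v_k,0,0)$ inside the brackets therefore causes an error $O(T^2)$. Let $(\alpha_k,\lambda_k)$ be the average of $(\alpha,\lambda)$ over step $k$, which lies in $\mathcal A$ by convexity. Using $\int_0^1\sigma'=1$, $\int_0^1\chi'=0$, and (6), we obtain
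$$\begin{aligned}
\xi_{k+1}&=\xi_k+T\big[P(\xi_k)v_k-Q_k(\xi_k)(\mu_k+f_k)-f_k\big]+O(T^2),\\
v_{k+1}&=v_k+T\big[\lambda_k(\xi_k-d_k)-\alpha_k\big]+O(T^2).
\end{aligned}\tag{21}$$
The same argument applies to step $k+1$. In particular, $f_{k+1}$ and $f_{k+2}$ both equal $f_k+O(T)$.

Let $k$ be even. Add the two increments, and use $\mu_k=f_k+\eta$ and $\mu_{k+1}=f_k$:
$$\begin{aligned}
\xi_{k+2}-\xi_k&=T\big[2Pv_k-2(I+Q_0+Q_1)f_k-Q_0\eta\big]+O(T^2)\\
&=T\big[2P(v_k-f_k)-Q_0\eta\big]+O(T^2)\\
&=-T\big[2\gamma e+Q_0\eta\big]+O(T^2).
\end{aligned}$$
All matrices are evaluated at $\xi_k$. The second line uses Proposition 1, and the third uses (14).

Set $\Lambda=\lambda_k+\lambda_{k+1}$, and let $c$ be the point of (19) determined by the two averages. Then
$$v_{k+2}-v_k=T\Lambda(\xi_k-c)+O(T^2).$$
Finally, $\eta'=f_{k+1}-f_{k+2}=O(T)$. The definitions of $y$ and $e$ now give (20). $\square$

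### C. Main Stability Theorem

Let $M_0$ and $M_1$ be the maxima of $\|Q_0(\xi)\|$ and $\|DQ_0(\xi)\|$ on $\mathcal C+3\epsilon\mathbb B$, and let $M_2:=3+\operatorname{diam}(\mathcal C)/\epsilon$. The gain condition is
$$2\gamma\ge K(l_1^2+2M_2l_2^2)+M_0+3\epsilon M_1.\tag{22}$$

**Theorem 2 (Full-order exponential stability under unknown sway and heave).** Assume (A1)–(A3), and let $\mathcal X$ be an open convex set of regular leans as in Section IV-A.

**(a)** Suppose $\mathcal C\subset\mathcal X$, and take $\epsilon>0$ with $\mathcal C+4\epsilon\mathbb B\subset\mathcal X$. Choose any $v^d$, $K>0$, and $\bar\zeta>0$, and any $\gamma$ satisfying (22). There is $\bar T>0$ such that, for every $T\le\bar T$ and all symmetric positive definite PD gains, the framework (14), (16), (17) is uniformly stabilizing with rate $Kl_1^2/4$. At all times, the steady gait satisfies
$$\xi^*\in\mathcal C+4\epsilon\mathbb B,\qquad |v^*-v^d|\le\frac{\max_{c\in\mathcal C}|c|+3\epsilon}{K}.$$
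If the surface acceleration is periodic with period a rational multiple of $T$, the steady gait is periodic.

**(b)** Suppose $\mathcal C\not\subset\mathcal X$. For every $T>0$, there is an admissible $2T$-periodic acceleration with the following property. Every indefinite walking motion with step duration $T$, $z_C\equiv H$, and lean in a compact subset of $\mathcal X$ has $|v|\to\infty$. This holds even if the acceleration is known in advance.

*Rationale of proof:* Over two steps, Proposition 1 combines the reactions of both legs into the matrix $P$, which (14) inverts. The remaining limb term multiplies $\eta$, and $\eta$ is reset to $O(T)$. The lean then follows $y$, while $y$ is drawn toward $\mathcal C$. Necessity follows from the exact momentum balance.

*Proof:* (a) We verify Proposition 4 with $\nu=2$ and $\mathcal K_i=\mathcal K$. Condition (C1) follows from Proposition 5. Put $\beta=KT\Lambda$, so that $\beta\ge2Kl_1^2T$. Take $T$ small enough that $\beta\le1$ and $2\gamma T\le1$.

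*Invariance.* The first row of (20) is
$$y'=(1-\beta)y+\beta(c-e)+O(T^2).$$
The distance to $\mathcal C$ is a convex function, so
$$\operatorname{dist}(y',\mathcal C)\le2\epsilon(1-\beta)+\epsilon\beta+O(T^2)\le2\epsilon(1-Kl_1^2T)+O(T^2).$$
On $\mathcal K$ we have $|y+e-c|\le M_2\epsilon$. Hence (22) gives
$$|e'|\le\epsilon\big[1-T(2\gamma-2KM_2l_2^2-M_0)\big]+O(T^2)\le\epsilon(1-Kl_1^2T)+O(T^2).$$

*Contraction.* Take a tangent vector with $|\tilde y|\le2$, $|\tilde e|\le1$, and $|\tilde\eta|\le1$. Since $\Lambda$ and $c$ do not depend on the state, differentiating (20) gives
$$\begin{aligned}
|\tilde y'|&\le2(1-\beta)+\beta+O(T^2)\le2(1-Kl_1^2T)+O(T^2),\\
|\tilde e'|&\le1-T(2\gamma-6Kl_2^2-M_0-3\epsilon M_1)+O(T^2)\le1-Kl_1^2T+O(T^2).
\end{aligned}$$
The last inequality uses (22) and $M_2\ge3$. Both $|\eta'|$ and $|\tilde\eta'|$ are $O(T)$.

*Conclusion.* Set $\rho=1-Kl_1^2T/2$. For all sufficiently small $T$, these estimates give $\|DG_i\|\le\rho$ on $\mathcal K$. They also place $G_i(\mathcal K)$ in the $\rho\epsilon$-neighborhood of $\mathcal C\times\{0\}\times\{0\}$. Thus (C2) holds, and (C3) holds with radius $(1-\rho)\epsilon$. The rate is $\ln(1/\rho)/(2T)\ge Kl_1^2/4$.

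At even landings, $\xi^*\in\mathcal C+3\epsilon\mathbb B$ and $K|v^*-v^d|\le\max_{c\in\mathcal C}|c|+2\epsilon$. Both $\xi^*$ and $v^*$ change by $O(T)$ over two steps, so reducing $\bar T$ gives the stated bounds.

Finally, suppose the acceleration has a period commensurate with $T$. Shifting the steady gait by a common multiple of that period and $2T$ gives another solution that passes through $\mathcal K$ at every even landing. By uniqueness, the two solutions coincide.

(b) Choose $c\in\mathcal C\setminus\mathcal X$, represented in (19) by $(\alpha_0,\lambda_0)$ and $(\alpha_1,\lambda_1)$. Apply the first pair during even steps and the second during odd steps. For even $k$, equations (3) and (6) give exactly
$$v_{k+2}-v_k=\int_{T_k}^{T_{k+2}}\lambda(t)\big(\xi(t)-c\big)\,dt.$$
The convex hull of a compact subset of $\mathcal X$ is compact and does not contain $c$. So there are a unit vector $\hat n$ and a number $\epsilon'>0$ such that $\hat n\cdot(\xi(t)-c)\ge\epsilon'$ for all $t$. It follows that $\hat n\cdot v$ increases by at least $2Tl_1^2\epsilon'$ every two steps. Since $\dot v$ is bounded, $|v|\to\infty$. $\square$

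**Remark 2 (Comparison with the main theorem of [1]).** In [1], the unactuated error obeys $\dot x_\eta=A_\eta x_\eta+d_A$. The discrepancy $d_A$ contains the centroidal term $b$ and is only assumed bounded. Unless it vanishes along the reference, zero error is not a solution and so cannot be Lyapunov stable.

The proof in [1] obtains $V_{k+1}\le c_{v1}V_k+c_{v2}$, which is an ultimate bound. Reducing $c_{v2}$ by rescaling the weights also rescales $V$. Theorem 2 instead measures the error from a true solution of the full-order system, and (18) has no residual term.

**Remark 3 (Start from standing).** If $v^d=0$ and $0\in\mathcal C$, the standing state $(\xi,v,r)=0$ belongs to $\mathcal K$. In the setting of Theorem 2(a), a robot that starts from it at an even step therefore converges to the steady gait under every admissible motion.

### D. Extension to Longer Steps

*1) Reference model:* Choose constant coefficients $\bar P=\operatorname{diag}(\omega_x^2,\omega_y^2)$ with $\omega_i>0$, $\bar Q_j$, and $\bar R_j$, together with $K=\operatorname{diag}(K_x,K_y)$. Assume that
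$$I+\bar Q_j+\bar Q_j^\top\succ0\quad(j=0,1),\qquad K_-(\omega_iT)<\frac{K_i}{\omega_i}<K_+(\omega_iT)\quad(i=x,y).\tag{23}$$
Such gains exist exactly when $\max_i\omega_iT<T^*$.

The *reference model* uses these constants and moves the swing foot horizontally in zero time. During step $k$, it has $r=r_k$ and $\zeta=\bar\zeta T\chi(s)$, and $(\xi,v)$ obeys (5). At $T_{k+1}$, it computes $u_k$ from (15) with $\delta=0$. Then $r$ traverses the segment from $r_k$ to $u_k$, while $v$ and $\xi+\bar Q_kr$ stay constant. Finally, (6) is applied. Let $\bar G_k$ be the resulting affine step map.

**Proposition 6 (Contraction of the reference model).** Under (23), there are a fixed norm and a fixed $\rho_0<1$ such that $\|D\bar G_k\|\le\rho_0$. For every admissible motion, the reference model has a unique bounded sequence of landing states $(\bar z_k)_{k\in\mathbb Z}$, and its bound is fixed.

*Proof:* For $x\ne0$,
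$$|(I+\bar Q_j)x|^2-|\bar Q_jx|^2=x^\top(I+\bar Q_j+\bar Q_j^\top)x>0.$$
Thus $I+\bar Q_j$ is invertible, and $J_j:=\bar Q_j(I+\bar Q_j)^{-1}=(I+\bar Q_j)^{-1}\bar Q_j$ satisfies $\|J_j\|<1$.

Use the coordinates $(e,v,r)$, where now $e=\xi+Kv$. The planner and the reset give $e_{k+1}=w_k$. The values of $(\xi,v)$ before the foot transfer do not depend on $r_k$. Consequently,
$$D\bar G_k=\begin{bmatrix}0&0&0\\ *&S_k&0\\ *&*&-J_k\end{bmatrix},$$
where the starred blocks have a fixed bound and $S_k$ is diagonal.

In direction $i$, replacing $t$ by $\omega_it$ and $v$ by $\omega_iv$ gives the pendulum of Proposition 2, with duration $\omega_iT$ and gain $K_i/\omega_i$. By (12), $\|S_k\|$ has a fixed bound below one.

The norm $|e|+\beta|v|+\beta^2|r|$, with sufficiently small $\beta>0$, therefore gives $\rho_0<1$. The constant terms of the maps $\bar G_k$ have a fixed bound, so backward iteration proves the last assertion. $\square$

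*2) Full-order stability:* Consider all points $(\xi,r,\zeta)$ visited by these bounded solutions on steps of parity $j$, over all admissible motions and including the transfer segments. Let $\mathcal N_j$ be a compact neighborhood of the closure of this set. For a robot with $\mathcal N_j\subset\mathcal W_j$, define
$$\Delta:=\max_{j}\big\|(P_j,Q_j,R_j)-(\bar P,\bar Q_j,\bar R_j)\big\|_{C^1(\mathcal N_j)}.$$

**Theorem 3 (Full-order exponential stability for longer steps).** Assume (23). There are $\delta_0,\Delta_0,C_0>0$, depending only on the reference model and the sets $\mathcal N_j$, with the following property. Suppose a robot satisfies (A1)–(A3), $\mathcal N_j\subset\mathcal W_j$, and $\Delta\le\Delta_0$. Then, for $0<\delta\le\delta_0$, the framework (15)–(17) is uniformly stabilizing, and its steady gait satisfies
$$|z_k^*-\bar z_k|\le C_0(\delta+\Delta)\quad\text{for all }k.$$

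*Proof:* Let $\mathcal K_k$ be the closed ball of a small fixed radius $r_1$ about $\bar z_k$, in the norm of Proposition 6. All estimates below are in $C^1$ with respect to the initial state in $\mathcal K_k$.

On $[T_k,t_k^d]$, $r$ is constant and the true vector field differs from the affine reference field by $O(\Delta)$. Gronwall's inequality, applied to the state and variational equations, shows that the two solutions differ by $O(\Delta)$ at $t_k^d$. The reference solution changes by $O(\delta)$ between $t_k^d$ and its foot transfer. Hence the two values of $u_k$ differ by $O(\delta+\Delta)$.

On $[t_k^d,T_{k+1}]$, put $\hat s=(t-t_k^d)/\delta$. Then (5) reads
$$\frac{d\xi}{d\hat s}=-\sigma'(\hat s)\bar Q_k(u_k-r_k)+O(\delta+\Delta),\qquad \frac{dv}{d\hat s}=O(\delta).$$
Without the error terms, this is the reference foot transfer. A second application of Gronwall's inequality, followed by (6), gives a fixed $C_1$ such that
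$$\|G_k-\bar G_k\|_{C^1(\mathcal K_k)}\le C_1(\delta+\Delta).$$
For small $r_1,\delta,\Delta$, the same estimates keep the true path inside $\mathcal N_j$. This justifies their use and proves (C1).

Set $\rho=(1+\rho_0)/2$, and require $C_1(\delta_0+\Delta_0)\le(\rho-\rho_0)\min\{1,r_1\}$. Then $\|DG_k\|\le\rho$ on $\mathcal K_k$, and
$$\|G_k(z)-\bar z_{k+1}\|\le\rho_0\|z-\bar z_k\|+C_1(\delta+\Delta)\le\rho r_1.$$
Proposition 4 applies with $\nu=1$. Substituting $z=z_k^*$ and taking the supremum over $k$ gives
$$\sup_k\|z_k^*-\bar z_k\|\le\frac{C_1(\delta+\Delta)}{1-\rho_0}.\qquad\square$$

**Remark 4 (Sharpness for small limb momentum).** With $(\bar P,\bar Q_j,\bar R_j)=(I,0,0)$, the reference model is the ALIP-DRS and Theorem 3 allows every $T<T^*$. Without heave, this means every step duration.

For fixed $\delta$, the steady gait has $b=(I-P_k)v+Q_k\dot r+R_k\dot\zeta=O(\Delta)$. For $\mathcal A_\square$ with $\bar\alpha>0$, Theorem 1(b) shows that no causal controller achieves such walking at $T\ge T^*$ once $\Delta$ is small.

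**Corollary 1 (Planar robots with heavy legs).** Consider a planar robot with identical legs that satisfies (A1)–(A3), is regular at $(\xi,r,\zeta)=0$, and has $P(0)>0$. Let $\sqrt{P(0)}\,T<T^*$ and $w_k=0$. Then the parameters of (15)–(17) can be chosen so that the framework is uniformly stabilizing for $\mathcal A_\square$ whenever $\bar\alpha>0$ is sufficiently small, with $\bar\zeta$ proportional to $\bar\alpha$.

*Proof:* Take the reference coefficients to be the true coefficients at the origin. Symmetry and Proposition 1 give $1+2\bar Q_j=P(0)>0$, so (23) can be met.

Divide $\xi,v,r,\zeta,\alpha$ by $\bar\alpha$. The reference model and the sets $\mathcal N_j$ become independent of $\bar\alpha$, while the true coefficients in (5) are evaluated at $\bar\alpha(\xi,r,\zeta)$. For small $\bar\alpha$, these points are regular and $\Delta=O(\bar\alpha)$. The verification of (C1)–(C3) in Theorem 3 therefore applies. $\square$

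## VI. Discussion

The results separate two obstructions. The lean set $\mathcal C$ is a geometric requirement that advance knowledge of the ground cannot remove. The threshold $T^*$ comes from missing information, because each foot is placed before the heave of its support phase is known.

As an example, take the pendulum parameters of [1], $H=0.9$ m and $T=0.4$ s. The gain of [1] lies in $(K_-,K_+)$ for the bound $|a_z|\le0.60g$, but not for $0.61g$. The interval is still nonempty for $0.88g$ and is empty for $0.89g$.

The analysis has the following limitations.

1. **Range of step durations.** The bound $\bar T$ is not computed and may be much shorter than a practical step. Long steps combined with strongly varying momentum coefficients are covered by neither Theorem 2 nor Theorem 3.
2. **Forces.** Along the steady gaits, the normal force is $m(g+a_z)>0$. However, the required friction and torques may grow as $T$ or $\delta$ decreases.
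3. **Model accuracy.** Exact execution relies on an exact robot model and on either ideal sliding or measured acceleration. Surface rotation and compliance are not treated.
4. **Regulated quantity.** As in [1], the regulated quantity is contact angular momentum. It differs from walking speed when the limbs are heavy.
5. **Scope of the converses.** They assume constant CoM height and equal step durations. Their surface motions have bounded acceleration but need not have bounded displacement.

## VII. Conclusion

For an ideal underactuated humanoid on a translating surface with unknown bounded sway and heave away from free fall, this paper has proved local exponential stability of a full-order gait. The guarantee requires sufficiently short steps and a lean condition, and that condition is necessary at constant height with equal step durations. A two-foot momentum identity removes the need for light limbs. For longer steps, the paper has identified the exact critical duration of the ALIP-DRS and shown that full-order robots with sufficient workspace approach it as their limb momentum becomes small.
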